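# Optimal pragmatic speakers follow Euclid's algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** How should a pragmatic speaker divide $k$ utterances among $n$ equally likely meanings? For $k=n$, the objective behind the Rational Speech Act (RSA) recursion has a single critical value of the rationality parameter, $\alpha=1$, above which bijections are optimal. We determine the supports of the global optima for all $n$ and $k$. For every $\alpha>1$, the meaning–utterance graph of every optimal speaker is a forest obtained by running Euclid's algorithm on $(n,k)$ and stopping at some point. If $\max(n,k)/\min(n,k)$ is a non-integer with continued fraction $[c_0;c_1,\dots,c_r]$, then there are exactly $c_1+\dots+c_r$ phases above $\alpha=1$. All transitions between them occur at $\alpha\le\log 2/\log(27/16)\approx1.3247$, and this bound is sharp. The Rate–Distortion variant of RSA has none of these transitions, so they are due entirely to RSA's preference for high utterance entropy.

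## 1 Introduction

In the Rational Speech Act (RSA) framework, a speaker and a listener repeatedly respond to models of each other (Frank & Goodman, 2012). Zaslavsky, Hu, and Levy (2020) showed that this recursion is an alternating maximization of one objective. They found its global optima when meanings are equally likely, utterances are free, and there are as many utterances as meanings. In that case $\alpha=1$ is the only critical value. They noted that utterance costs could create further ones.

We ask what happens if costs remain absent but the two sets have different sizes. A single transition would be a natural guess. It is what one finds in the least-effort model of Ferrer i Cancho and Solé (2003), which penalizes utterance entropy (Prokopenko et al., 2010; Dickman et al., 2012). RSA rewards utterance entropy, and this makes its optima sensitive to arithmetic.

The closest mathematical work concerns minimum-entropy couplings, in which both marginals are fixed. That problem is NP-hard (Kovačević et al., 2015) and is often approximated greedily (Kocaoglu et al., 2017). Its solutions are forests whose heaviest edges end in leaves (Compton et al., 2023), and their weights obey Fibonacci-type inequalities along paths (Ma et al., 2025). Ebrahimi et al. (2024) replace one marginal by an upper bound on its entropy and describe the optima near deterministic maps. In RSA the utterance marginal is free and moves with $\alpha$.

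We make three contributions. (1) We prove that the support of every optimal speaker is a stage of Euclid's algorithm. (2) We show that every stage without isolated vertices is uniquely optimal for some $\alpha$, and that only consecutive stages can tie. (3) We find the largest critical value for every $n$ and $k$, bound the others, and find all of them when $k=n+1$.

### The RSA tradeoff

Let there be $n$ meanings with a uniform prior and $k$ utterances with zero cost, and let the lexicon have no structural zeros. The RSA updates
$$S(u|m)\propto L(m|u)^\alpha,\qquad L(m|u)\propto S(u|m)$$
alternately maximize
$$\mathcal G_\alpha[S,L]=H_S(U|M)+\alpha\,\mathbb E_S[\log L(M|U)].$$
Substituting the Bayesian listener gives
$$\max_L\mathcal G_\alpha[S,L]=H_S(U)+(\alpha-1)I_S(M;U)-\alpha\log n.\tag{1}$$
We call $S$ *optimal* if it is a global maximizer of (1). Its *support* is the bipartite graph with an edge $mu$ whenever $S(u|m)>0$. Supports are compared up to relabeling of meanings and of utterances. We assume $\alpha>1$ throughout, since the uniform speaker is optimal for $\alpha\le1$.

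## 2 Understanding RSA optima as stages of Euclid's algorithm

We run the subtractive form of Euclid's algorithm on trees. Stage $i$ is a forest $F_i$ with $p_i$ copies of a tree $X_i$, rooted at a meaning, and $q_i$ copies of a tree $Y_i$, rooted at an utterance. Initially both trees are single vertices and $(p_0,q_0)=(n,k)$. Let $Z_i$ be the tree obtained by joining the roots of $X_i$ and $Y_i$.

- If $p_i\ge q_i$, attach one $X_i$ to each $Y_i$. Thus $Y_{i+1}=Z_i$, $X_{i+1}=X_i$, and the counts become $(p_i-q_i,\,q_i)$.
- Otherwise, attach one $Y_i$ to each $X_i$. Thus $X_{i+1}=Z_i$, $Y_{i+1}=Y_i$, and the counts become $(p_i,\,q_i-p_i)$.

The receiving tree keeps its root. The process ends at the stage $N$ with $p_N=0$.

Our main result is that **every optimal support is some $F_i$, possibly with part of the next step carried out** (Supplementary Material, SM, Proposition 1). A partial step can be optimal only when $F_i$ and $F_{i+1}$ tie.

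For example, take five meanings and eight utterances. Writing $(a,b)$ for the tree with $a$ meanings and $b$ utterances, the optimal supports are as follows.

| Stage | Components | Range |
|---|---|---|
| $F_2$ | $2\times(1,1)$ and $3\times(1,2)$ | $\alpha\ge\log_2(1+\sqrt2)$ |
| $F_3$ | $2\times(2,3)$ and $(1,2)$ | intermediate $\alpha$ |
| $F_4$ | $(2,3)$ and $(3,5)$ | intermediate $\alpha$ |
| $F_5$ | $(5,8)$ | $\alpha$ close to 1 |

The proof treats the trees built so far as single vertices. If their contributions to the objective are concave, exchange arguments force the next step of the algorithm. The difficulty is that each new edge adds a convex term, which could destroy this concavity. We show that an edge of a global optimum must be heavy enough to be worth keeping, and that this makes the convex terms too weak to do so wherever concavity is needed.

## 3 Properties of the cascade

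### Number of phases

Call $F_i$ a *phase* if it is an optimal support for some $\alpha>1$. If one of $n,k$ divides the other, the only phase is a union of equal stars. Otherwise write
$$\max(n,k)/\min(n,k)=[c_0;c_1,\dots,c_r].$$
There are then exactly $c_1+\dots+c_r$ phases, and each is the only optimal support on some open interval of $\alpha$ (SM, Proposition 3). Thus 100 meanings have one phase with 100 utterances, two phases with 150, and one hundred phases with 101.

### Location of the critical values

For large $\alpha$ the components are stars. Either the speaker is deterministic, or every utterance is unambiguous. When the ratio is not an integer, this phase ends exactly at $\alpha_c$, where
$$
\begin{aligned}
\alpha_c&=\log_2\!\Big(1+\sqrt{1+1/c_0}\Big)&&\text{if }k>n,\\
1-\frac1{\alpha_c}&=\frac{\phi(c_0)+\phi(c_0+1)-2\phi(c_0+\tfrac12)}{\log 2}&&\text{if }k<n,
\end{aligned}\tag{2}
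$$
and $\phi(t)=t\log t$ (SM, Proposition 4). Both thresholds decrease with $c_0$. The largest is $\log2/\log(27/16)$, attained by three meanings and two utterances.

Larger components require $\alpha$ closer to 1. A component that is not a star, has $b$ utterances, and joins trees with $a'$ and $a''$ meanings can occur only if
$$1-\frac1\alpha\le\frac{3}{2b\min(a',a'')}$$
(SM, Proposition 2). For consecutive Fibonacci numbers $n$ and $k$, a connected optimum therefore requires $\alpha-1=O(n^{-2})$.

### One extra utterance

When $k=n+1$, every meaning has its own utterance, and the extra utterance is shared equally by $j$ meanings. The number $j$ maximizes $j\log(1+j^{-\alpha})$. It passes through $1,2,\dots,n$ as $\alpha$ decreases to 1 (SM, Proposition 4).

Zaslavsky et al. (2020) consider such a game, with three referents and an extra word *friend* that is true of all of them. At $\alpha=3$ their speaker uses *friend* for one referent. Their lexicon has zeros, but it permits all three of our supports, so these remain optimal. Using *friend* for one referent is optimal down to $\alpha\approx1.272$. Using it for two is optimal from there to $\alpha\approx1.160$, and using it for all three is optimal from there to 1.

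### RSA or RD-RSA?

The Rate–Distortion variant, RD-RSA, drops the term $H_S(U)$ from (1). For every $\alpha>1$ its optima are the maximizers of $I_S(M;U)$ (Zaslavsky et al., 2020), so it has no transition in this range. The cascade arises because RSA trades information for more even use of the vocabulary. Evening out the use of utterances takes components whose proportions approximate $k/n$, and Euclid's algorithm supplies these approximations.

## 4 Discussion

The single critical point of the basic RSA model is a consequence of divisibility. Without divisibility, even a fully symmetric game can have arbitrarily many phases, with a hierarchy of synonymy and ambiguity determined by a continued fraction. Similar number-theoretic hierarchies are familiar from the Frenkel–Kontorova model (Aubry & Le Daeron, 1983), although our proof does not use that theory.

The results have three limits. First, they concern global optima. These are fixed points of the recursion, but a given lexicon may lead the recursion to another fixed point. Second, the proof uses the uniform prior and equal costs. Third, we have not proved in general that each phase occupies a single interval of $\alpha$. Our count of phases is exact, but the count $c_1+\dots+c_r-1$ of critical values above 1 is established only as a lower bound. We prove equality for $k=n+1$ and conjecture it for all non-integer ratios.

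---

# Supplementary Material

## 1 Understanding RSA optima as stages of Euclid's algorithm

Write $x_{mu}=S(u|m)$ for the *weight* of an edge, $y_u=\sum_mx_{mu}$, and $\lambda=1-1/\alpha\in(0,1)$. Then (1) equals $\alpha J/n$, where
$$J(x)=\lambda\sum_e\phi(x_e)-\sum_u\phi(y_u),\qquad \phi(t)=t\log t.$$
The constraints are that weights are nonnegative and sum to 1 at each meaning. Note that $J$ is additive over components.

**Proposition 1 (Structure of the optima).** *For every optimal speaker there are $i<N$ and $0\le j\le\min(p_i,q_i)$ such that its support consists of $p_i-j$ copies of $X_i$, $q_i-j$ copies of $Y_i$, and $j$ copies of $Z_i$.*

Fix an optimal $x$ for the rest of this section.

### Basic exchanges

The function $g(s,t)=\phi(s+t)-\phi(s)-\phi(t)$ is positive and strictly increasing in each argument for $s,t>0$. In particular, if a rearrangement creates parallel edges, merging them increases $J$.

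Let $h(s)=(1+s)\log(1+s)-s\ge0$. Taylor's formula gives
$$\mu\,h(d/\mu)=d^2\int_0^1\frac{1-\tau}{\mu+\tau d}\,d\tau\le\frac{d^2}{2\min(\mu,\mu+d)}.\tag{3}$$
It also shows that the left side decreases in $\mu$.

Parts (a) and (c) below adapt the facts about minimum-entropy couplings cited in the Introduction.

**Lemma 1.**

*(a) The support is a forest without isolated vertices.*

*(b) If $x+\delta$ is a speaker supported within the support of $x$, and $\eta_u=\sum_m\delta_{mu}$, then*
$$\lambda\sum_ex_e\,h(\delta_e/x_e)\le\sum_uy_u\,h(\eta_u/y_u).\tag{4}$$

*(c) Let $e=vv'$ and $f=v'v''$ be distinct edges. Let $E$ be a nonempty set of edges at $v$, other than $e$, each of weight at most $x_e$. Then $x_f\ge x_e+x(E)$, where $x(E)$ is the total weight of $E$.*

*Proof.* (a) An alternating perturbation around a cycle preserves $y$, and $J$ is strictly convex along it. So there is no cycle. Moving weight $\varepsilon$ to an unused utterance gains $(1-\lambda)\varepsilon\log(1/\varepsilon)-O(\varepsilon)$, so every utterance is used.

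(b) The first derivative of $J$ along $\delta$ vanishes. Hence $J(x+\delta)-J(x)$ is the left side of (4) minus the right side.

(c) Suppose $x_f<x_e+x(E)$, and let $d=\min(x_f,x(E))$. Move weight $d$ from $f$ to $e$. Reattach edges of $E$ of total weight $d$ from $v$ to $v''$, splitting at most one of them. All vertex totals are preserved.

If no edge is split, $J$ increases because $x_e+d>\max(x_e,x_f)$. Otherwise $d=x_f$, and merging $f$ into $e$ gains $\lambda g(x_e,x_f)$. The split loses $\lambda g(s,t)$ with $s<x_e$ and $t\le x_f$, which is less. Both cases contradict optimality. ∎

### The induction hypothesis

Suppose the support contains a copy of $F_i$, with $i<N$. Call its components *clusters*, its edges *internal*, and the other edges *external*. The *degree* of a cluster is the number of its external edges, and its *load* is their total weight. We say that $x$ *reaches stage $i$* if there is such a copy with the following properties.

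- **(S1)** Every external edge joins two roots.
- **(S2)** At each root, every internal edge is at least as heavy as every external edge. Within a cluster, weights are nondecreasing along paths down from the root.
- **(S3)** Take two clusters of the same type. Split the external edges of each into two possibly empty sets, with total weights $(P,R)$ and $(P',R')$. Then $P\le P'$ or $R\le R'$.

Stage 0 is reached. For single meanings, (S3) holds because all loads equal 1. For single utterances, suppose $P>P'$ and $R>R'$. Swapping the sets of weight $P$ and $P'$ brings the two loads strictly closer together, which increases $J$.

We record two facts about clusters. For an internal edge $e$, let $a_e$ be the number of meanings below $e$, and let $\mu_e$ be the sum of $y_u$ over utterances below $e$. Then
$$\mu_e=a_e\pm x_e,\tag{5}$$
with a plus sign exactly when the lower endpoint of $e$ is an utterance. Likewise, a cluster with $a$ meanings and load $t$ has *mass* $\mu=\sum_uy_u=a\pm t$, with a plus sign exactly when its root is an utterance.

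A change of load that changes the mass by $d$ can be accommodated by *rescaling*. This means multiplying all $y_u$ in the cluster by $1+d/\mu$ and recomputing the internal weights from (5). Each internal weight changes by at most $|d|$, and the cluster contributes $\mu h(d/\mu)$ to the right side of (4).

The second fact is that consecutive edges $e,e',e''$ on a downward path satisfy
$$a_e\ge a_{e'}+a_{e''}.\tag{6}$$
Indeed, say the subtree below $e'$ is a copy of $X_l$ that was attached to a copy of $Y_l$. The subtree below $e$ contains both. The subtree below $e''$ is an earlier $Y_{l'}$, which has no more meanings than $Y_l$. The other case is symmetric.

### One step of the algorithm

Call a cluster a *leaf* if it has degree one, and *branching* if it has degree at least two.

**Lemma 2.** *Suppose $x$ reaches stage $i$ and some cluster is branching. The two types can be named $A$ and $B$ so that:*

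*(a) some $B$-cluster is branching, and every $B$-cluster has an external edge;*

*(b) a heaviest external edge of any $B$-cluster leads to a leaf;*

*(c) if that edge has weight $w$, then every neighbor of that $B$-cluster has load at most $w$.*

*Proof.* Let $C,C'$ be clusters of the same type with loads $t,t'$, and let $f$ be an external edge of $C$. Applying (S3) to the splits $(t-x_f,x_f)$ and $(t',0)$ gives
$$t-x_f\le t'.\tag{7}$$
In particular, every external edge of a branching cluster weighs at most the load of any cluster of its type.

(a) The clusters and external edges form a forest, so some leaf $A_0$ is joined to a branching cluster $B_1$. Name the types accordingly. By (7), every $B$-cluster has positive load.

(b) We first show that no leaf $B_0$ of type $B$ is joined to a branching cluster $A_1$. Otherwise, by (7), the edges $A_0B_1$ and $A_1B_0$ have equal weight, and this is the largest external weight at both $A_1$ and $B_1$. Replace them by edges $A_0B_0$ and $A_1B_1$ of that weight. If this creates parallel edges, $J$ increases. If not, we obtain an optimum that violates Lemma 1(c) at the edge $A_1B_1$.

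Now suppose that a heaviest external edge $e$ of a $B$-cluster with load $t$ leads to a branching cluster $A_1$. All neighbors of $A_1$ are branching, by the previous paragraph. Let $f\ne e$ be an external edge of $A_1$, and let $f'\neq f$ be an external edge at the far end of $f$. Lemma 1(c) gives first $x_f\ge t$, and then $x_{f'}\ge x_f+x_e>t$. This contradicts (7).

(c) Suppose a neighbor, joined by an edge $f$, has load $s>w$. By (7), $d=s-w\le x_f\le w$. Move weight $d$ from $f$ to the heaviest edge. This interchanges the loads of the two $A$-clusters, so we can interchange their internal weights too. The only net change in $J$ comes from the two edges, and it is positive by strict convexity of $\phi$. ∎

In the situation of Lemma 2, let every $B$-cluster absorb one leaf along a heaviest external edge. Call the results *new clusters*. Some $B$-cluster has a further neighbor, so the $A$-clusters strictly outnumber the $B$-clusters. This is therefore the step from $F_i$ to $F_{i+1}$, and $i+1<N$.

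Properties (S1) and (S2) persist, as does (S3) for the remaining $A$-clusters. It remains to prove (S3) for the new clusters.

### Edges of an optimum are heavy

Let $C$ be a branching new cluster. Let $w$ be the weight of its absorbed edge and $z\le w$ its smallest external weight. Put $\omega=(w+2z)/3$, so that
$$w\ge\omega,\qquad w+z\ge2\omega.$$
Let $a$ be the number of meanings in $A$. Put $\bar a=a$ if the root of $A$ is an utterance, and $\bar a=a-w$ otherwise.

**Lemma 3.** *If $A$ is not a single vertex, then $\lambda\bar a\le\frac58\omega$.*

*Proof.* Delete the edge of weight $z$. Add $z/2$ to the absorbed edge and $z/2$ to another external edge of $C$. Rescale the three $A$-clusters at the ends of these edges. Their internal weights are at least $z$ by (S2), so they stay nonnegative.

Both increased edges had weight at most $w$. Also $h(s)\ge s^2/2-s^3/6\ge\frac25s^2$ on $[0,\frac12]$. So the left side of (4) is at least $\lambda\,(z+z^2/(5w))$.

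We claim that the right side is at most $3z^2/(4\bar a)$. If $A$ is rooted at an utterance, all three masses stay at least $a$, and (3) gives the claim.

If $A$ is rooted at a meaning, the masses change by $z,-z/2,-z/2$. They start at values at least $\bar a$, by Lemma 2(c). Moreover, $\bar a$ is the mass of the absorbed cluster, which has an internal edge of weight at least $z$. So $\varepsilon=z/\bar a\le1$, and the right side is at most
$$\bar a\,[h(\varepsilon)+2h(-\varepsilon/2)]\le\tfrac34\bar a\varepsilon^2.$$
The last step holds because the bracket vanishes to second order at 0 and has second derivative $\frac1{1+\varepsilon}+\frac1{2-\varepsilon}\le\frac32$ on $[0,1]$.

With $\rho=z/w\le1$, inequality (4) now gives
$$\lambda\bar a\le\frac{15\rho\,w}{4(5+\rho)}\le\frac{5(1+2\rho)\,w}{24}=\frac58\omega.$$
The middle inequality is equivalent to $(1-\rho)(5-2\rho)\ge0$. ∎

For an utterance $u$ in a cluster, let $e_1,\dots,e_\ell$ be the path from the root to $u$. Abbreviate $x_j=x_{e_j}$, and similarly $a_j$ and $\mu_j$. Define
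$$\Sigma_u=\lambda\sum_{j=1}^\ell\frac{\mu_j}{x_j}=\lambda\sum_{j=1}^\ell\frac{a_j}{x_j}+\lambda\,\mathbf 1\{\ell\text{ odd}\}.\tag{8}$$
The equality follows from (5), whose signs alternate along the path. It shows that $\Sigma_u$ is a convex function of the weights.

**Lemma 4.** *Let $C'$ be either $C$ or a new cluster whose absorbed edge weighs at least $w+z$. Then $\Sigma_u<1$ for every utterance $u$ of $C'$.*

*Proof.* Every branch at the root of $C'$ is a copy of $A$ or of an earlier tree in the same sequence, so $a_1\le a$. If $\ell=0$ or $A$ is a single vertex, then $\Sigma_u\le\lambda<1$. Assume neither holds, so that $a\ge1$ and Lemma 3 applies.

Whenever the edges involved exist, we have
$$w\le x_1\le x_2,\qquad x_1+x_2\ge2(w+z),\qquad x_{j+2}\ge x_{j+1}+x_j.\tag{9}$$
The first follows from (S2) and the last from Lemma 1(c). For $C'=C$, Lemma 1(c) with two external edges as $E$ gives $x_2\ge x_1+2z$, which yields the second. For $C'\ne C$, the second follows from $x_2\ge x_1\ge w+z$.

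By (9) and convexity, $1/x_1+1/x_2\le1/w+1/(w+2z)$. Since $a_1\ge a_2$ and $x_1\ge w$, it follows that
$$\frac{a_1}{x_1}+\frac{a_2}{x_2}\le\frac aw+\frac{a_2}{3\omega}.\tag{10}$$

Next, (9) gives $x_j\ge f_j(w+z)\ge2f_j\omega$ for $j\ge2$, where $f_2,f_3,f_4,\ldots=1,2,3,\ldots$ are the Fibonacci numbers. For $j\ge3$ we have $f_{j+1}\ge\frac32f_j$ and $f_{j+2}\ge\frac52f_j$. Put $a_j=0$ for $j>\ell$. Downward induction using (6) gives, for $j\ge3$,
$$\sum_{l\ge j}\frac{a_l}{f_l}\le\frac{a_j}{f_j}+\frac{a_{j+1}}{f_{j+1}}+\frac53\cdot\frac{a_{j+2}}{f_{j+2}}\le\frac{a_j+\frac23(a_{j+1}+a_{j+2})}{f_j}\le\frac53\cdot\frac{a_j}{f_j}.$$
Combining the case $j=3$ with (10) and $a_2+a_3\le a$, we obtain
$$\sum_j\frac{a_j}{x_j}\le\frac1\omega\Big(a+\frac{a_2}3+\frac{5a_3}{12}\Big)\le\frac{17a}{12\omega}.\tag{11}$$

If $\ell$ is odd, the root of $C'$ is a meaning and $\bar a=a$. If $\ell$ is even, then $\bar a=a-w$. We apply Lemma 3 in four cases.

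- **$\ell=1$.** The root of $C$ is a meaning, so $3\omega\le1$. Hence $\Sigma_u\le\lambda(a/w+1)\le\frac58(1+\frac13)<1$.

- **$\ell\ge3$ odd.** The edges $e_2,e_3$ meet at a meaning, so $6\omega\le x_2+x_3\le1$. By (11), $\Sigma_u\le\frac58(\frac{17}{12}+\frac16)=\frac{95}{96}$.

- **$\ell=2$.** The edges $e_1,e_2$ meet at a meaning. So $a_2\le a-1$ and $w+3\omega=2(w+z)\le1$. By (10),
$$\Sigma_u\le\lambda\Big(\frac{\bar a}w+\frac{a-1+3\omega}{3\omega}\Big)\le\lambda\bar a\Big(\frac1w+\frac1{3\omega}\Big)\le\frac56.$$

- **$\ell\ge4$ even.** Here $a\ge2$. The edges $e_3,e_4$ meet at a meaning, so $5w\le1$ and $a\le\frac{10}9\bar a$. By (11), $\Sigma_u\le\frac{17}{12}\cdot\frac{10}9\cdot\frac58=\frac{425}{432}$. ∎

### Proof of Proposition 1

Suppose new clusters $C,C'$ violate (S3), so that $P>P'$ and $R>R'$. Then $C$ is branching, and $P,R\ge z$.

We first show that $\Sigma_u<1$ throughout both clusters. If $C'$ is branching, apply Lemma 4 to each cluster with its own parameters. Otherwise one of $P',R'$ vanishes, say $R'=0$. Let $w'$ be the weight of the absorbed edge of $C'$. Apply (S3) at stage $i$ to the underlying $B$-clusters, with splits $(P,R+w)$ and $(P',w')$. This gives $w'\ge R+w\ge w+z$, so Lemma 4 again covers both clusters.

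Identify the two rooted trees. Interpolate their internal weights and loads linearly, with $\tau=0$ at $C$ and $\tau=1$ at $C'$. Let
$$K(\tau)=\lambda\sum_{e\text{ internal}}\phi(x_e)-\sum_u\phi(y_u)$$
be the value of the interpolated cluster. Let $\delta_e$ and $\eta_u$ be the constant derivatives of $x_e$ and $y_u$. By (5) and Cauchy–Schwarz,
$$\delta_e^2=\Big(\sum_{u\text{ below }e}\eta_u\Big)^2\le\mu_e\sum_{u\text{ below }e}\frac{\eta_u^2}{y_u}.$$
Therefore
$$K''(\tau)=\lambda\sum_e\frac{\delta_e^2}{x_e}-\sum_u\frac{\eta_u^2}{y_u}\le-\sum_u(1-\Sigma_u)\frac{\eta_u^2}{y_u}.$$
By the convexity noted after (8), $\Sigma_u<1$ along the whole segment. The loads of $C$ and $C'$ differ, so $\eta\ne0$. Hence $K$ is strictly concave.

Now swap the external sets of weight $P$ and $P'$. The resulting loads are the interpolated loads at $\tau$ and $1-\tau$, where
$$\tau=\frac{P-P'}{(P-P')+(R-R')}\in(0,1).$$
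Give the clusters the corresponding internal weights. Then $J$ increases by at least $K(\tau)+K(1-\tau)-K(0)-K(1)>0$, a contradiction.

Thus, if $x$ reaches stage $i$ and has a branching cluster, it reaches stage $i+1<N$. The process must therefore arrive at a stage with no branching cluster. There the external edges form a matching between roots, which proves the proposition. ∎

## 2 Properties of the cascade

**Proposition 2 (Size of components).** *Suppose an optimal support has a component $Z_i$ that is not a star. Let it have $b$ utterances, and let $X_i,Y_i$ have $a',a''$ meanings. Then*
$$\lambda\le\frac1{2b}\Big(\frac1{a'-1/b}+\frac1{a''}\Big)\le\frac3{2b\min(a',a'')}\le\frac34.$$

*Proof.* Let $b_A,b_B$ count the utterances in the two types. We claim that at each stage of the induction above, adjacent clusters with loads $t_A,t_B$ satisfy
$$t_Ab_B+t_Bb_A\le1.$$
At stage 0 this is an equality. Consider a new cluster with load $t$ and absorbed weight $w$. The claim for its absorbed edge reads $wb_B+(w+t)b_A\le1$, that is, $w(b_A+b_B)+tb_A\le1$. Its neighbors have load at most $w$ by Lemma 2(c), so the claim persists.

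At stage $i$ the given component consists of two leaves joined by an edge, whose weight $z$ is therefore at most $1/b$. Neither cluster is a single vertex, since $Z_i$ would then be a star. Thus $a',a''\ge1$ and $b\ge2$. Delete the edge and rescale both clusters, which is feasible by (S2). By (3) and (4),
$$\lambda z\le\frac{z^2}{2(a'-z)}+\frac{z^2}{2a''},$$
and the bounds follow. ∎

Let $\Lambda_i$ be the set of $\lambda\in(0,1)$ for which $F_i$ is an optimal support.

**Proposition 3 (Phases).**

1. *If an optimal support lies strictly between $F_i$ and $F_{i+1}$, then both of these are optimal supports.*
2. *The maximum of $\mathcal G_\alpha$ depends on $n$ and $k$ only through $k/n$.*
3. *$\Lambda_i\cap\Lambda_{i'}=\emptyset$ whenever $|i-i'|\ge2$.*
4. *If one of $n,k$ divides the other, $F_N$ is the only optimal support. Otherwise the phases are exactly $F_{c_0+1},\dots,F_N$, where $N=c_0+\dots+c_r$. Each is the only optimal support on some open interval.*

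*Proof.* (1) Such a support contains copies of $X_i$, $Y_i$ and $Z_i$. A weighted copy of $Z_i$ can be replaced by weighted copies of $X_i$ and $Y_i$, and conversely. By optimality and additivity, these replacements leave $J$ unchanged. Repeating them yields $F_i$ or $F_{i+1}$. In particular, the sets $\Lambda_i$ cover $(0,1)$.

(2) For a positive integer $s$, the algorithm on $(sn,sk)$ produces the same trees with $s$ times the counts. By part 1, some optimum for $(sn,sk)$ splits into $s$ speakers for $(n,k)$. Conversely, any $s$ such speakers can be combined. Hence $\max J$ is multiplied by $s$.

(3) Suppose $F_i$ and $F_{i'}$ are both optimal, with $i'\ge i+2$. By part 2, their disjoint union is optimal for $(2n,2k)$. It has components $X_i$, $Y_i$ and $Z_{i'-1}$. The vectors counting the meanings and utterances of $X_i$ and $Y_i$ are linearly independent, and $Z_{i'-1}$ is larger than both trees. So the three are distinct. By Proposition 1, the largest must have as many vertices as the other two together. But $Z_{i'-1}$ is strictly larger than $Z_i$, a contradiction.

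(4) In the divisible case, every $F_i$ with $i<N$ has isolated vertices. Lemma 1(a) and part 1 then give the claim. In the other case, the same reasoning excludes $i\le c_0$.

We next show that each $\Lambda_i$ is closed in $(0,1)$. Limits of optima are optimal, so it suffices to bound positive weights below, locally uniformly in $\lambda$. Let $w=x_{mu'}\ge1/k$ be a heaviest weight at $m$, and let $z=x_{mu}>0$ be another. Stationarity gives $y_u=y_{u'}(z/w)^\lambda\ge z^\lambda/k$. Move all of $z$ to the heavier edge. Using $h(s)\le s^2$ in (4), we get
$$\lambda z\le z^2/y_u+z^2/y_{u'}\le2kz^{2-\lambda}.$$
Thus $z^{1-\lambda}\ge\lambda/(2k)$, as required.

For $\lambda>3/4$, Proposition 2 leaves only $F_{c_0+1}$, since every later stage has a component that is not a star.

For small $\lambda$, only $F_N$ is possible. Indeed, for $i<N$ both $p_i$ and $q_i$ are positive, so the count vector of $X_i$ is not proportional to $(n,k)$. Every speaker supported on $F_i$ therefore has $y$ bounded away from the constant vector. Its value of $-\sum_u\phi(y_u)$ falls short of the uniform speaker's by a fixed amount, while $\lambda\sum_e\phi(x_e)\to0$ uniformly as $\lambda\to0$.

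Finally, let $c_0+1<i<N$. The sets $\bigcup_{l<i}\Lambda_l$ and $\bigcup_{l>i}\Lambda_l$ are closed and nonempty, and they are disjoint by part 3. They cannot cover the connected set $(0,1)$. On their open complement, $F_i$ is the only optimal support, by part 1. ∎

**Proposition 4 (Exact critical values).**

1. *If neither of $n,k$ divides the other, the star forest $F_{c_0+1}$ is optimal exactly for $\alpha\ge\alpha_c$, with $\alpha_c$ given by (2). It is the only optimal support for $\alpha>\alpha_c$.*
2. *If $k=n+1$, then $n\max\mathcal G_\alpha=\max_{1\le j\le n}j\log(1+j^{-\alpha})$. There are exactly $n-1$ critical values $\alpha_1>\dots>\alpha_{n-1}>1$. The value $\alpha_j$ is the unique point at which the terms $j$ and $j+1$ agree.*

*Proof.* Suppose two consecutive phases $F_i,F_{i+1}$ can tie at only one value of $\lambda$. By Proposition 3 and its proof, the closed sets $\bigcup_{l\le i}\Lambda_l$ and $\bigcup_{l>i}\Lambda_l$ cover $(0,1)$ and can meet only there. The first contains all $\lambda$ near 1, and the second all $\lambda$ near 0. They are therefore the two intervals on either side of that value. So it suffices to locate the ties. Write $c=c_0$.

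*The case $k<n$.* The tree $Z_{c+1}$ has two utterances, each with $c$ private meanings, and one shared meaning with weights $\xi$ and $1-\xi$. Its value is
$$J(\xi)=\lambda[\phi(\xi)+\phi(1-\xi)]-\phi(c+\xi)-\phi(c+1-\xi),$$
and $J(0)$ is the value of the two separate stars. The sign of $J''$ is that of
$$\lambda c(c+1)-(2c+1-\lambda)\,\xi(1-\xi).$$
So on $(0,\frac12)$ the function $J$ is first strictly convex and then possibly strictly concave. Since $J'(\frac12)=0$, the only possible interior maximum is $\xi=\frac12$. A tie requires $J(\frac12)=J(0)$, which is (2).

*The case $k>n$.* Maximizing over the speaker first gives
$$n\max_S\mathcal G_\alpha[S,L]=\sum_m\log\sum_uL(m|u)^\alpha.$$
Consider two meanings that each use $c$ private utterances and one common utterance. Let the listener's probabilities for them, given the common utterance, be $\sigma(1+v)$ and $\sigma(1-v)$, with $0\le v<1$. The derivative in $v$ of their contribution has the sign of
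$$c\,\sigma^{1-\alpha}\big[(1-v)^{1-\alpha}-(1+v)^{1-\alpha}\big]-2\sigma v.$$
This expression is strictly convex on $[0,1)$ and vanishes at 0. So the contribution has no local maximum in $(0,1)$, and $v=0$ at an optimum.

The tree $Z_{c+1}$ consists of two such meanings. A tie with the stars therefore requires $(c+2^{-\alpha})^2=c(c+1)$, which is (2). This proves part 1.

If $k=n+1$, then in $F_{j+1}$ each meaning has one private utterance, and $j$ meanings share the remaining one. By the argument above they share it equally, so the value is $j\log(1+j^{-\alpha})$.

Put $s=j^{-\alpha}$. The logarithmic derivative of this value with respect to $\alpha$ is
$$-\log j\cdot\frac{s}{(1+s)\log(1+s)}.$$
The fraction is positive and decreases in $s$, so this derivative strictly decreases in $j$. Hence the ratio of the values for $j+1$ and $j$ is strictly decreasing in $\alpha$. Each pair of consecutive phases thus ties exactly once. The tie points are ordered by the first paragraph of this proof, and they are distinct by part 3 of Proposition 3. ∎
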